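# Can Message Passing Learn What It Can Express? An Exponential Gap to Graph Transformers under Linear Readout and Noisy Cross-Entropy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments by Wen et al. (2026) indicate that message-passing neural networks (MPNNs) often reach high accuracy without learning transferable features, whatever their initialization scale, while graph transformers do learn such features. We prove that a gap of this kind can be exponential even when expressivity plays no role. Our lower bound covers every MPNN with sum or mean pooling and a linear head, trained on cross-entropy by any gradient-based optimizer from any initialization. It assumes that gradients have bounded second moment, carry Gaussian noise, and come from sufficiently large fresh batches. On every polynomial-size graph with two nodes more than $2L$ hops apart, we construct a task with $d$-dimensional Gaussian features that a network represents without passing any messages. An $L$-layer MPNN needs a training budget of $e^{\Omega(d)}$ to learn the hidden feature, and otherwise transfers at chance level. A one-layer graph transformer, trained layer by layer, learns it with a polynomial budget and transfers with vanishing error. Its attention can even be deleted after pretraining. For every fixed bounded, nonconstant Lipschitz link in our data model, we further show that the budget is governed by the link's information exponent for these MPNNs, and by its generative exponent for almost every softmax attention layer.

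## 1. Introduction

A pretrained graph neural network (GNN) is useful on a new dataset to the extent that it has learned something the two datasets share. Wen et al. (2026) probe this by rescaling the initial weights and tracking kernel-target alignment (KTA). They find that most classic MPNNs behave like kernel methods at every scale. Graph transformers learn features and transfer better, often at similar accuracy on the original dataset.

Existing theory does not account for this contrast. The analysis of Wen et al. shows that a small initialization helps a two-layer GCN, and it does not involve attention. Expressivity separations show that some long-range functions are beyond an MPNN, but they say nothing about a target that the MPNN can represent. For a purely local target, one would expect the local architecture to have the right inductive bias. We therefore ask: *(1) Can an MPNN be unable to learn a feature that it can express and that a graph transformer learns easily? (2) What does attention add to training? (3) Which design choices are responsible?*

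We answer these questions for networks with a linear readout, trained with noisy cross-entropy gradients. Suppose the label is $y=\operatorname{sign}(z+s)$. Here $z$ is a uniform variable stored at one node, and $s$ is a score computed from the features $\mathbf x$ of distant nodes. Pooling adds the two terms, so prediction needs no communication. Learning is different. The label enters the cross-entropy gradient only through $y\nabla f$, and no term of a pooled local network depends on both $z$ and $\mathbf x$. Such a network therefore sees the score only through $\mathbb E[y\mid\mathbf x]=s$. The softmax denominator couples distant nodes, so a transformer also sees $\mathbb E[yz\mid\mathbf x]=(1-s^2)/2$. If $s$ oscillates rapidly under a slowly varying envelope, then $s$ is exponentially hard to detect and $s^2$ is easy.

Our contributions, all in this training model, are the following.

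- **An exponential separation.** On a synthetic task that needs zero hops to express, no MPNN of depth below half the distance between the two parts learns the feature with a subexponential budget. A one-layer transformer learns and transfers it with a polynomial budget (Theorem 4.1).
- **An exponent for each architecture.** For a fixed link with information exponent $k$ and generative exponent $k_\star$, these MPNNs need budget $d^{\Theta(k)}$. Almost every attention layer, with a small encoder scale, succeeds with constant probability at budget $d^{O(k_\star)}$. No architecture improves this exponent by more than a constant factor (Theorem 4.3).
- **The responsible design choices.** For a fixed link, the barrier disappears exactly when one receptive field reaches both parts. A suitable nonlinear head also removes it, as does any smooth loss whose odd part is nonlinear (Proposition 5.1).

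## 2. Preliminaries

### 2.1. Notations

The hidden feature $\mathbf w$ is uniform on the unit sphere of $\mathbb R^d$. We write $g$ for a standard Gaussian and $\mathrm{He}_j$ for the monic Hermite polynomials. An expectation without a subscript is over the data.

### 2.2. Graph Neural Networks and Graph Classification

A network has **radius $L$** if its logit is

$$f_\theta=\sum_{v\in V}f_{\theta,v},\tag{1}$$

where $f_{\theta,v}$ depends on node features only within $L$ hops of $v$. It may depend arbitrarily on $\theta$, on the graph, and on the identity of $v$.

This covers every $L$-layer MPNN with sum or mean pooling and a linear head. Width, aggregation, neighborhood attention, node-wise MLPs, node-wise normalization and positional encodings are unrestricted. Global attention, virtual nodes, normalization across nodes, and nonlinear layers after pooling are not covered.

Labels are $\pm1$, and the loss is cross-entropy:

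$$\ell(yf)=\log(1+e^{-yf})=\log\big(2\cosh(f/2)\big)-\tfrac12\,yf.\tag{2}$$

### 2.3. Feature Learning

**Alignment.** For a square-integrable representation $\mathbf Z$, the population form of centered KTA is

$$\mathrm{KTA}=\frac{\|\operatorname{Cov}(\mathbf Z,y)\|^2}{\|\operatorname{Cov}(\mathbf Z)\|_F\operatorname{Var}(y)}\in[0,1].$$

We set it to zero when $\mathbf Z$ is constant.

**Two exponents.** Let $\sigma$ be bounded, continuous and nonconstant. Its *information exponent* (Ben Arous et al., 2021) and *generative exponent* (Damian et al., 2024) are

$$k=\min\{j\ge1:\mathbb E[\sigma(g)\mathrm{He}_j(g)]\ne0\},\qquad k_\star=\min\{j\ge1:\mathbb E[\mathrm{He}_j(g)\mid\sigma(g)]\not\equiv0\}.$$

They satisfy $k_\star\le k<\infty$.

## 3. A Framework for Bounding Feature Learning

A **run** has $T$ rounds. In each round, the optimizer chooses a network and parameters satisfying $\mathbb E\|\nabla_\theta f_\theta\|^2\le R^2$. The gradient is taken with respect to the parameters trained in that round. The optimizer receives

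$$\hat\nabla=\frac1B\sum_{i=1}^B\nabla_\theta\,\ell\big(y_if_\theta(G_i)\big)+\mathcal N(0,\tau^2\mathbf I),\tag{3}$$

computed on a fresh batch. The value $B=\infty$ means the population gradient. The **budget** of the run is

$$Q=TR^2/\tau^2 .$$

The optimizer may know everything except $\mathbf w$. Its choices may depend arbitrarily on earlier gradients and on private randomness. This allows Adam, weight decay, layer-wise schedules, and every initialization scale and width parametrization.

The *record* of a run consists of its private randomness and the gradients it received. A run is **$\Delta$-blind** if the joint law of $\mathbf w$ and the record is within total variation distance $\Delta$ of a law in which $\mathbf w$ is uniform and independent of the record. The weights of a blind run may move far. Up to probability $\Delta$, however, its representation is a random feature map drawn without knowledge of $\mathbf w$.

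**Theorem 3.1.** *Let the input law not depend on $\mathbf w$, and let $y_{\mathbf w}$ be any family of labels. Suppose that every coordinate $\phi$ of every $\nabla_\theta f_\theta$ available to the run satisfies*

$$\operatorname{Var}_{\mathbf w}\big(\mathbb E[y_{\mathbf w}\phi]\big)\le\kappa\,\mathbb E\phi^2.\tag{4}$$

*Then the run is $\Delta$-blind with $\Delta=\sqrt{Q(\kappa+1/B)}$. Different rounds may use different datasets that share $\mathbf w$. The conclusion also holds for every differentiable 1-Lipschitz loss with $\ell(t)-\ell(-t)$ linear in $t$.*

The proof follows the noisy-gradient arguments of Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). What matters here is that, for the networks (1), condition (4) is needed only for sums of local functions. This restriction can make $\kappa$ exponentially smaller.

## 4. Theoretical Results

### 4.1. Assumptions

**(1) Node-level.** A dataset is built on an arbitrary fixed graph with $n$ nodes. One node is the *cue*, a set $S$ of $b\ge1$ other nodes are *carriers*, and the rest are blank. Node $v$ has a one-hot type in $\mathbb R^3$, a scalar $z_v$ and a vector $\mathbf x_v$. The cue has $z_v=z\sim\mathrm{Unif}[-1,1]$, and each carrier has $\mathbf x_v\sim\mathcal N(0,\mathbf I_d)$. These variables are independent, and all other entries are zero. Let $D$ be the distance from the cue to $S$.

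**(2) Graph-level.** For a link $\sigma:\mathbb R\to[-1,1]$ and a strength $\lambda\in(0,1]$, the label is

$$y=\operatorname{sign}(z+s),\qquad s=\frac\lambda b\sum_{v\in S}\sigma(\mathbf w^\top\mathbf x_v).\tag{5}$$

A *cue-free* dataset has $z\equiv0$. In both cases $z+s$ is a radius-0 network.

**(3) Model-level.** The lower bounds assume nothing beyond Sections 2.2 and 3. For the upper bounds, we use one attention head in parallel with a node-wise ReLU layer, in the style of GraphGPS (Rampášek et al., 2022). The two branches share a unit encoder direction $\mathbf u$. With encoder scale $\alpha\in(0,1]$ and $\mathbf M\in\mathbb R^{5\times5}$, set

$$\boldsymbol\xi_v=(\mathrm{type}_v,\ z_v,\ \alpha\mathbf u^\top\mathbf x_v),\qquad \mathbf o_v=\sum_{v'}\operatorname{softmax}_{v'}\big(\boldsymbol\xi_v^\top\mathbf M\boldsymbol\xi_{v'}\big)\,\boldsymbol\xi_{v'},$$

$$\mathbf r_v=\big(\operatorname{ReLU}(\mathbf u^\top\mathbf x_v-j/m)\big)_{|j|\le m^2},\qquad \mathbf Z=\frac1n\sum_v(\boldsymbol\xi_v,\mathbf o_v,\mathbf r_v).$$

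*Pretraining* uses the logit $f=\mathbf p^\top\frac1n\sum_v\mathbf o_v$, with $\mathbf M$ and $\mathbf p\in\mathbb R^5$ fixed. As in the analysis of Wen et al., only the first layer is trained. Starting from a uniform $\mathbf u_0$, we run spherical gradient descent:

$$\mathbf u_{t+1}=\operatorname{normalize}\big(\mathbf u_t-\eta(\mathbf I-\mathbf u_t\mathbf u_t^\top)\hat\nabla_t\big).\tag{6}$$

*Probing* freezes $\mathbf Z$, trains a linear head from zero by gradient descent with (3), and returns the averaged iterate. Hyperparameters never depend on $\mathbf w$.

### 4.2. Attention Finds a Feature That Message Passing Cannot

**Theorem 4.1** (Exponential separation). *Fix $c>0$, let $d$ be sufficiently large, and put $\omega=\sqrt d$. Let the source be any dataset with a cue, $b$ carriers, strength $\lambda\ge d^{-c}$ and link*

$$\sigma(t)=\tfrac12(1+\sin t)\cos(\omega t).$$

*Let the target be any cue-free dataset with the same $\mathbf w$, strength 1 and link $\cos(\omega t)$. Assume that both graphs have at most $d^c$ nodes, and let $\varepsilon\in[d^{-c},1)$.*

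*(a) **No messages are needed to predict.** For every $\mathbf w$ and each dataset, some radius-0 ReLU network with polynomial size and weights has error at most $\varepsilon$.*

*(b) **Message passing does not learn the feature.** Consider any run whose source rounds use networks of radius $L<D/2$. Its target rounds, if any, may use arbitrary networks. The run is $\Delta$-blind with*

$$\Delta=\sqrt{Q\,(e^{-d/9}+1/B)}.$$

*On average over $\mathbf w$ and the run, any classifiers and representation it outputs satisfy*

$$\text{source error}\ge\frac{\lambda}{25b}-\Delta,\qquad\text{target error}\ge\frac12-e^{-d/20}-\Delta,\qquad\text{target KTA}\le e^{-d/20}+\Delta.$$

*(c) **A graph transformer does.** There are fixed $\mathbf M,\mathbf p$ and a constant $C=C(c)$ such that the following holds for every $\mathbf w$, every $\tau\le d^{-C}$ and every $B\ge d^C$. Pretraining on the source and then probing gives expected error at most $\varepsilon$ on each dataset, with $T,R,m,1/\alpha\le d^C$. This remains true if the attention branch is deleted before probing.*

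*Remark 4.2.* Take $B=\infty$ and $\tau=d^{-C}$. The transformer succeeds with a polynomial budget, while (b) rules out every budget up to $e^{d/10}$. Once attention is deleted, the successful model is itself a radius-0 network. It belongs to the class in (b), but training within that class cannot find it. On a path with the cue and one carrier at its ends, the obstruction applies to every depth $L<(n-1)/2$.

### 4.3. Each Architecture Has Its Own Exponent

**Theorem 4.3.** *Fix a graph with a cue and carriers, a strength $\lambda$, and a nonconstant Lipschitz link with exponents $k$ and $k_\star$. Let $d\to\infty$.*

*(a) Every run with networks of radius $L<D/2$ is $\Delta$-blind with $\Delta^2=Q\big((k/d)^{k/2}+1/B\big)$.*

*(b) Every run, with any architecture, is $\Delta$-blind with $\Delta^2=Q\big((k_\star/d)^{k_\star/2}+1/B\big)$.*

*(c) For Lebesgue-almost every $(\mathbf M,\mathbf p)$ there is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and $\delta\in(0,1)$, and multiply $\mathbf p$ by a uniformly random sign. For every $B\ge d^{2k_\star}$, pretraining with budget $Q=O(d^{2k_\star}\log^2d)$ achieves $\min_\pm\|\mathbf u_T\pm\mathbf w\|\le\delta$ with probability at least $2/5$.*

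*(d) Some radius-0 network achieves the recovery guarantee of (c) with $k$ in place of $k_\star$.*

By Lemma A.9, recovery with small enough $\delta$ gives transfer by probing to any fixed dataset of the form (5) with the same $\mathbf w$, a Lipschitz link, and $\mathbb P(z+s=0)=0$.

*Remark 4.4.* Small ReLU teachers already give arbitrarily large polynomial gaps. Take $j+1$ hat functions on a uniform grid in $[1,2]$. Some nonzero combination $\sigma$ of them is orthogonal, under the Gaussian measure, to all polynomials of degree below $j$. It is a combination of $j+3$ ReLUs and has $k\ge j$. Since $\mathbb E[g\,\sigma(g)^2]>0$, it has $k_\star=1$.

## 5. Consequences for Design and Diagnosis

### 5.1. Impact of Design Choices

> **Key Takeaway:** In our model, the barrier comes from the combination of a short radius, a linear readout, and a loss with linear odd part.

**Proposition 5.1.** *In the setting of Theorem 4.3, the recovery guarantee of part (c), with exponent $k_\star$, is also achieved by each of the following:*

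1. *some network of radius $L$, whenever $2L\ge D$;*
2. *some radius-0 representation whose head multiplies two pooled coordinates;*
3. *some radius-0 network with a linear head, for any given smooth loss such that $\ell(t)-\ell(-t)$ is not linear.*

The population-gradient budget therefore drops from $d^{\Theta(k)}$ to $d^{\Theta(k_\star)}$ exactly at $L=\lceil D/2\rceil$. Below that radius, width, positional encodings and neighborhood attention do not remove the barrier. This also gives a precise sense in which the graph format can hinder feature learning, since a model that receives the same inputs as one vector has no radius constraint.

### 5.2. Impact on Diagnosis

> **Key Takeaway:** A model can have high source accuracy and high source KTA while knowing nothing about the shared feature.

The representation $Z=\operatorname{sign}(z)$ does not depend on $\mathbf w$. Since $\mathbb E[y\operatorname{sign}(z)]=1-\mathbb E|s|$, it has source accuracy at least $1-\lambda/2$ and source KTA at least $(1-\lambda)^2$. For small $\lambda$, a blind MPNN and the transformer can thus have almost equal source accuracy, while their target errors are about $1/2$ and about $0$. A sweep over initialization scales or learning rates is itself a run, so Theorem 4.1(b) applies to the sweep as a whole.

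## 6. Related Works

**GNN Feature Learning.** Huang et al. (2025) and Wen et al. (2026) analyze signal learning in two-layer GCNs. Li et al. (2024) analyze the training of a shallow graph transformer, and Ayday et al. (2026) compare architectures through Gaussian process limits. Loukas (2020) and Sanford et al. (2024) prove limits on what message passing can represent.

The closest hardness results for GNNs are those of Kiani et al. (2024), who prove statistical query lower bounds for functions computed by shallow GNNs. Their bounds bind every learner in the query model, so they do not separate architectures. Malach & Shalev-Shwartz (2021) give a computational separation in which a convolutional network beats a fully connected one. In our separation the local architecture loses, although the target is local. To our knowledge, Theorem 4.1 is the first exponential training separation between graph transformers and all MPNNs of a given radius with linear readout, on a target that those MPNNs represent efficiently.

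**Feature Learning.** The information exponent governs correlational queries (Damian et al., 2022), and the generative exponent governs general statistical queries (Damian et al., 2024). Known ways to go below the information exponent transform a real-valued label. They do so through the loss (Joshi et al., 2024), through batch reuse (Dandi et al., 2024; Lee et al., 2024), or through a softmax applied to in-context labels (Nishikawa et al., 2025). Every transformation of a binary label is affine, so in our setting the gap comes from the architecture.

We use several existing ideas. The factorization (2) and its extension to losses with linear odd part are from Patrini et al. (2016). Learning from partial views of each example goes back to Ben-David & Dichterman (1998). Oscillating links as hard targets are from Song et al. (2017) and Shamir (2018). An easy variable exposing a hard one resembles the staircase mechanism of Abbe et al. (2022). Our analysis of (6) follows the overlap reduction of Ben Arous et al. (2021).

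## 7. Conclusion

The range that a GNN needs in order to learn a task can be half the graph's diameter even when the range it needs to express the task is zero. Global attention can therefore be necessary in place of depth during pretraining and still be dispensable at inference.

The results have three limits. First, the lower bounds require gradient noise and $B\gg Q$. They do not cover small-batch noiseless SGD, sample reuse or per-sample clipping. Restrictions of this kind are usual, because sufficiently precise SGD on general models can emulate arbitrary learning algorithms (Abbe et al., 2021). Second, the transformer is trained layer by layer with fixed attention weights. Third, the data are synthetic, and we do not claim that this mechanism explains any particular benchmark. In particular, it does not explain the advantage of GAT over GCN reported by Wen et al.

## A. Proofs

Appendix A.1 collects facts about the data. Appendix A.2 proves the lower bounds. Appendix A.3 analyzes pretraining, and Appendix A.4 completes the upper bounds.

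Write $g_v=\mathbf w^\top\mathbf x_v$, and number the carriers $1,\dots,b$. If $\rho$ is the inner product of a uniform unit vector with a fixed unit vector, we use the standard bounds

$$\mathbb P(|\rho|>1/2)\le2e^{-d/8},\qquad\mathbb E|\rho|^j\le(j/d)^{j/2}\quad(j=1,2,\dots).\tag{7}$$

Let $H_\nu$, for $\nu\in\mathbb N_0^b$, be the orthonormal Hermite polynomials on $\mathbb R^b$. For independent standard Gaussian pairs $(g_v,g_v')$ with correlation $\rho$, Mehler's formula reads

$$\mathbb E[H_\nu(\mathbf g)H_{\nu'}(\mathbf g')]=\rho^{|\nu|}\,\mathbb 1\{\nu=\nu'\}.\tag{8}$$

### A.1. Preliminary Lemmas

**Lemma A.1.** *In a dataset with a cue, every continuously differentiable $\Phi$ satisfies*

$$\mathbb E[y\,\Phi'(-z)\mid\mathbf x]=\Phi(s)-\tfrac12\big(\Phi(1)+\Phi(-1)\big).$$

*In particular, $\mathbb E[y\mid\mathbf x]=s$ and $\mathbb E[yz\mid\mathbf x]=(1-s^2)/2$.*

*Proof.* The left side equals $\frac12\int_{-1}^1\operatorname{sign}(s-t)\Phi'(t)\,dt$. Split the integral at $s\in[-1,1]$. For the special cases, take $\Phi(t)=t$ and $\Phi(t)=-t^2/2$. □

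**Lemma A.2.** *Suppose $\mathbb E[\Psi_{\mathbf w}\Psi_{\mathbf w'}]=\mathcal C(\mathbf w^\top\mathbf w')$ for a bounded function $\mathcal C$. Then every $\phi\in L^2$ satisfies*

$$\mathbb E_{\mathbf w}\big(\mathbb E[\Psi_{\mathbf w}\phi]\big)^2\le\mathbb E_\rho|\mathcal C(\rho)|\cdot\mathbb E\phi^2.$$

*Proof.* Let $a_{\mathbf w}=\mathbb E[\Psi_{\mathbf w}\phi]$. By Cauchy–Schwarz,

$$\big(\mathbb E_{\mathbf w}a_{\mathbf w}^2\big)^2=\big(\mathbb E\big[\phi\,\mathbb E_{\mathbf w}a_{\mathbf w}\Psi_{\mathbf w}\big]\big)^2\le\mathbb E\phi^2\cdot\mathbb E_{\mathbf w,\mathbf w'}\big[a_{\mathbf w}a_{\mathbf w'}\mathcal C(\mathbf w^\top\mathbf w')\big].$$

Since $|a_{\mathbf w}a_{\mathbf w'}|\le(a_{\mathbf w}^2+a_{\mathbf w'}^2)/2$, the last factor is at most $\mathbb E_{\mathbf w}a_{\mathbf w}^2\cdot\mathbb E_\rho|\mathcal C(\rho)|$. □

**Lemma A.3.** *In a dataset with a cue, let $\hat y_\nu(z)=\mathbb E[yH_\nu(\mathbf g)\mid z]$. Then $\hat y_\nu=0$ whenever $0<\nu_v<k_\star$ for some $v$. Moreover,*

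$$\psi(z)=\mathbb E[y\,\mathrm{He}_{k_\star}(g_v)\mid z]$$

*is bounded, is the same for every carrier $v$, and is not almost everywhere zero.*

*Proof.* Condition on $z$ and on all the values $\sigma(g_v)$. This determines $y$ and leaves the $g_v$ independent. The conditional mean of $H_\nu$ factorizes over $v$, and a factor with $0<\nu_v<k_\star$ vanishes by definition of $k_\star$. Boundedness and symmetry of $\psi$ are immediate.

Suppose $\psi=0$ almost everywhere. Apply Lemma A.1 with $\Phi(t)=e^{i\beta bt/\lambda}$, multiply by $\mathrm{He}_{k_\star}(g_1)$, and take expectations. For all real $\beta$, this gives

$$\mathbb E\big[\mathrm{He}_{k_\star}(g)e^{i\beta\sigma(g)}\big]\cdot\big(\mathbb Ee^{i\beta\sigma(g)}\big)^{b-1}=0.$$

The second factor is nonzero near $\beta=0$. The first is entire in $\beta$, so it vanishes identically. Uniqueness of Fourier transforms then gives $\mathbb E[\mathrm{He}_{k_\star}(g)\mid\sigma(g)]=0$, a contradiction. □

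**Lemma A.4.** *Let $\sigma$ and $\omega$ be as in Theorem 4.1, with $d$ large. Let $(g,g')$ be a standard Gaussian pair with correlation $|\rho|\le1/2$.*

1. *The quantities $\mathbb E\sigma(g)$, $\mathbb E[g\sigma(g)]$ and $\mathbb E[\sigma(g)\sigma(g')]$ are $O(e^{-d/3})$.*
2. *$\operatorname{Var}\sigma(g)\ge0.17$ and $\mathbb E[g\,\sigma(g)^2]\ge1/7$. In particular, $k_\star=1$.*
3. *The density of $(\omega g,\omega g')\bmod2\pi$ relative to the uniform law differs from 1 by at most $5e^{-d/4}$.*

*Proof.* We have $\mathbb E[ge^{i\beta g}]=i\beta e^{-\beta^2/2}$ and

$$\big|\mathbb Ee^{i(\beta g+\beta'g')}\big|\le e^{-(\beta^2+\beta'^2)/4}.\tag{9}$$

The link is a sum of six exponentials with bounded coefficients, whose frequencies have modulus in $[\omega-1,\omega+1]$. This gives (1).

Put $\mu(t)=(1+\sin t)/2$, so that $\sigma^2=\mu^2/2+\mu^2\cos(2\omega t)/2$. The second term contains only frequencies of modulus at least $2\omega-2$, and contributes $o(1)$ to both quantities in (2). The first term gives $\mathbb E\mu(g)^2/2=(3-e^{-2})/16>0.179$ and $\mathbb E[g\mu(g)^2]/2=e^{-1/2}/4>0.151$.

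By (9), the $(j,j')$ Fourier coefficient of the density in (3) has modulus at most $e^{-d(j^2+j'^2)/4}$. Summing over $(j,j')\ne(0,0)$ proves (3). □

### A.2. Blindness of Local Training

*Proof of Theorem 3.1.* Let $\mathcal L_{\mathbf w}$ be the population loss. Define a reference run that uses the same optimizer but receives $\bar\nabla(\theta)+\mathcal N(0,\tau^2\mathbf I)$, where $\bar\nabla=\mathbb E_{\mathbf w'}\nabla\mathcal L_{\mathbf w'}$. Its record is independent of $\mathbf w$. Let $P_0$ and $P$ be the joint laws of $\mathbf w$ and the record in the reference and true runs.

The loss has the form $\ell(yf)=\ell_{\mathrm{even}}(f)+\beta yf$ with $|\beta|\le1$. Only the second term depends on $\mathbf w$. Summing (4) over coordinates gives, for each fixed $\theta$,

$$\mathbb E_{\mathbf w}\|\nabla\mathcal L_{\mathbf w}(\theta)-\bar\nabla(\theta)\|^2\le\kappa R^2.\tag{10}$$

Given $\mathbf w$ and the past, the true gradient is a mixture of Gaussians centered at the batch gradient. The batch gradient has mean $\nabla\mathcal L_{\mathbf w}(\theta)$ and total variance at most $R^2/B$. By convexity of relative entropy in its second argument, this round contributes at most

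$$\frac{\|\nabla\mathcal L_{\mathbf w}(\theta)-\bar\nabla(\theta)\|^2+R^2/B}{2\tau^2}$$

to the chain rule for $\mathrm{KL}(P_0\|P)$. The chain rule averages this quantity under $P_0$, where $\theta$ is independent of $\mathbf w$. So (10) applies, and $\mathrm{KL}(P_0\|P)\le Q(\kappa+1/B)/2$. Pinsker's inequality finishes the proof. □

**Lemma A.5.** *In a dataset with a cue, networks of radius $L<D/2$ satisfy (4) with*

$$\kappa=\mathbb E_\rho\big|\operatorname{Cov}(\sigma(g),\sigma(g'))\big|,$$

*where $(g,g')$ has correlation $\rho$ and $\rho$ is as in (7).*

*Proof.* No ball of radius $L$ contains both the cue and a carrier. By (1), each gradient coordinate is therefore of the form $\phi=\phi_1(z)+\phi_2(\mathbf x)$. The summands are independent and their sum is in $L^2$, so both are in $L^2$. After moving a constant between them, $\mathbb E\phi_2=0$ and $\mathbb E\phi_2^2\le\mathbb E\phi^2$.

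The law of $(y,z)$ does not depend on $\mathbf w$, so neither does $\mathbb E[y\phi_1]$. By Lemma A.1, $\mathbb E[y\phi_2]=\mathbb E[(s_{\mathbf w}-\mathbb Es_{\mathbf w})\phi_2]$. Apply Lemma A.2 to $\Psi_{\mathbf w}=s_{\mathbf w}-\mathbb Es_{\mathbf w}$, for which $\mathcal C(\rho)=(\lambda^2/b)\operatorname{Cov}(\sigma(g),\sigma(g'))$. □

*Proof of Theorem 4.3(a) and (b).* By (8),

$$|\operatorname{Cov}(\sigma(g),\sigma(g'))|\le|\rho|^k\operatorname{Var}\sigma(g).\tag{11}$$

Lemma A.5, (7) and Theorem 3.1 give (a).

For (b), take $\Psi_{\mathbf w}=y_{\mathbf w}-\mathbb E[y\mid z]$. The subtracted term does not depend on $\mathbf w$. By Lemma A.3 and (8),

$$|\mathcal C(\rho)|=\Big|\sum_{|\nu|\ge k_\star}\rho^{|\nu|}\,\mathbb E\hat y_\nu(z)^2\Big|\le|\rho|^{k_\star}.$$

Lemma A.2 and (7) give (4) for every $\phi\in L^2$, with $\kappa=(k_\star/d)^{k_\star/2}$. □

*Proof of Theorem 4.1(b).* **Blindness.** On the source, Lemmas A.4(1) and A.5 together with (7) give $\kappa\le2e^{-d/8}+O(e^{-d/3})\le e^{-d/9}$.

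On the target, let $y'_{\mathbf w}$ be the label, $b'$ the number of carriers, and $\mathcal C(\mathbf w^\top\mathbf w')=\mathbb E[y'_{\mathbf w}y'_{\mathbf w'}]$. The two labels are functions of $b'$ independent pairs of phases modulo $2\pi$. If these pairs were uniform, the labels would be independent and of mean zero. Lemma A.4(3) therefore gives $|\mathcal C(\rho)|\le5b'e^{-d/4}$ for $|\rho|\le1/2$. By (7),

$$\mathbb E_\rho\,\mathcal C(\rho)^2\le\mathbb E_\rho|\mathcal C(\rho)|\le e^{-d/9}.\tag{12}$$

By Lemma A.2, (4) holds on the target for every $\phi\in L^2$ with $\kappa=e^{-d/9}$. Theorem 3.1 now shows that the run is $\Delta$-blind.

Errors and KTA lie in $[0,1]$. It therefore suffices to prove the three bounds, without $\Delta$, for a fixed output that does not depend on $\mathbf w$.

**Source error.** Let $\mathbf w,\mathbf w'$ be independent. The errors of a fixed classifier on $y_{\mathbf w}$ and $y_{\mathbf w'}$ sum to at least

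$$\mathbb P(y_{\mathbf w}\ne y_{\mathbf w'})=\tfrac12\mathbb E|s_{\mathbf w}-s_{\mathbf w'}|\ge\frac{\mathbb E(s_{\mathbf w}-s_{\mathbf w'})^2}{4\lambda}\ge\frac{\lambda(1-|\rho|)\operatorname{Var}\sigma(g)}{2b}.$$

Here we used $|s_{\mathbf w}-s_{\mathbf w'}|\le2\lambda$ and (11). By Lemma A.4(2), the average error is at least $0.17\lambda(1-d^{-1/2})/(4b)\ge\lambda/(25b)$.

**Target error.** By Lemma A.2 and (12), a fixed classifier has average correlation at most $e^{-d/18}$ with $y'_{\mathbf w}$.

**Target KTA.** Let $K(G,G')=(\mathbf Z(G)-\mathbb E\mathbf Z)^\top(\mathbf Z(G')-\mathbb E\mathbf Z)$ for independent inputs $G,G'$. Then $\mathbb EK^2=\|\operatorname{Cov}\mathbf Z\|_F^2$. By Cauchy–Schwarz and (12),

$$\mathbb E_{\mathbf w}\|\operatorname{Cov}(\mathbf Z,y'_{\mathbf w})\|^2=\mathbb E\big[K(G,G')\,\mathbb E_{\mathbf w}y'_{\mathbf w}(G)y'_{\mathbf w}(G')\big]\le\|\operatorname{Cov}\mathbf Z\|_F\,e^{-d/18}.$$

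The mean of $y'_{\mathbf w}$ does not depend on $\mathbf w$, so Lemma A.2 with $\phi=1$ gives $\operatorname{Var}y'_{\mathbf w}\ge1-e^{-d/9}$. The average KTA is thus at most $e^{-d/20}$ for large $d$. □

### A.3. Coefficient Analysis

Put $h_v=\alpha\mathbf u^\top\mathbf x_v$, and let $\mathbf h\in\mathbb R^b$ collect these values over the carriers. Call $F(z,\mathbf h)$ *regular* if it is measurable in $z$ and smooth in $\mathbf h$, and if $F$ and each of its $\mathbf h$-derivatives are bounded by a polynomial in $\|\mathbf h\|$, uniformly in $z$. We consider per-sample losses

$$A(z,\mathbf h)-\tfrac12\,yF(z,\mathbf h)\qquad\text{with }A,F\text{ regular}.\tag{13}$$

The transformer's logit is regular, because its attention scores are polynomials and all derivatives of softmax are bounded. By (2), its loss has the form (13) with $F=f$.

The mean of $A$ depends only on $\|\mathbf u\|$. On the unit sphere, $\mathbb E[yF]$ is a function $J(\rho)$ of $\rho=\mathbf u^\top\mathbf w$. Hence

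$$(\mathbf I-\mathbf u\mathbf u^\top)\nabla\mathcal L(\mathbf u)=-\tfrac12J'(\rho)(\mathbf w-\rho\mathbf u).\tag{14}$$

**Lemma A.6.** *Let $\tilde{\mathbf g}$ be a standard Gaussian vector independent of $z$. For $\rho\in[-1,1]$, we have $J'(\rho)=\rho^{k_\star-1}(\Gamma_\alpha+r(\rho))$, where*

$$\Gamma_\alpha=\frac{\alpha^{k_\star}}{(k_\star-1)!}\sum_{v\in S}\mathbb E\big[\psi(z)\,\partial_v^{k_\star}F(z,\alpha\tilde{\mathbf g})\big],\qquad|r(\rho)|\le\sqrt2\,\alpha^{k_\star+1}\Big(\mathbb E\|\nabla_{\mathbf h}^{k_\star+1}F(z,\alpha\tilde{\mathbf g})\|_F^2\Big)^{1/2}.$$

*Proof.* Let $y_j$ and $F_j$ be the degree-$j$ Hermite components of $y$ and of $F(z,\alpha\,\cdot)$. Norms and inner products below include the average over $z$. By (8), $J(\rho)=\sum_jc_j\rho^j$ with $c_j=\langle y_j,F_j\rangle$.

By Lemma A.3, $c_j=0$ for $0<j<k_\star$, and only indices supported on a single carrier contribute to $c_{k_\star}$. Gaussian integration by parts gives

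$$\mathbb E\big[\mathrm{He}_{k_\star}(\tilde g_v)F(z,\alpha\tilde{\mathbf g})\mid z\big]=\alpha^{k_\star}\,\mathbb E\big[\partial_v^{k_\star}F(z,\alpha\tilde{\mathbf g})\mid z\big].$$

Since $\mathbb E\,\mathrm{He}_{k_\star}(g)^2=k_\star!$, it follows that $k_\star c_{k_\star}=\Gamma_\alpha$.

For the remainder, $\sum_j\|y_j\|^2=1$ gives

$$|r(\rho)|\le\sum_{j>k_\star}j|c_j|\le\Big(\sum_{j>k_\star}j^2\|F_j\|^2\Big)^{1/2}.$$

For $j>k_\star$, we have $j^2\le2j(j-1)\cdots(j-k_\star)$. Finally,

$$\sum_jj(j-1)\cdots(j-k_\star)\|F_j\|^2=\alpha^{2k_\star+2}\,\mathbb E\|\nabla_{\mathbf h}^{k_\star+1}F(z,\alpha\tilde{\mathbf g})\|_F^2.$$

This proves the bound and justifies differentiating $J$ term by term. □

**Lemma A.7.** *Let $0<\delta\le\bar\gamma\le2\pi/3$, and suppose the angle between $\mathbf u_0$ and $\mathbf w$ is at most $\bar\gamma$. Suppose $0<J_-\le J'\le J_+$ on $[\cos\bar\gamma,1]$, and that per-sample loss gradients have second moment at most $R^2$. Take $\eta=1/J_+$ and $T\ge6(J_+/J_-)\log(5/\delta)$. Then $\|\mathbf u_T-\mathbf w\|\le\delta$, except with probability at most*

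$$\frac{144\,T\,(R^2/B+\tau^2d)}{(J_-\delta)^2}.\tag{15}$$

*Proof.* By Markov's inequality and a union bound, outside an event of probability at most (15), every gradient error has norm at most $J_-\delta/12$.

Let $\gamma_t\le\bar\gamma$ be the angle between $\mathbf u_t$ and $\mathbf w$. By (14), an exact step rotates $\mathbf u_t$ toward $\mathbf w$ by $\arctan x$, where

$$x=\tfrac12\eta J'(\cos\gamma_t)\sin\gamma_t\le\tfrac12\sin\gamma_t.$$

This rotation is at most $\gamma_t$. It is at least $\eta J_-\gamma_t/6$, because $\arctan x\ge0.9x$ on $[0,1/2]$ and $\sin\gamma\ge0.4\gamma$ on $[0,2\pi/3]$.

The map $\mathbf v\mapsto\operatorname{normalize}(\mathbf u_t+\mathbf v)$ is 1-Lipschitz from the tangent space to the sphere with its angular metric. Therefore

$$\gamma_{t+1}\le(1-\eta J_-/6)\gamma_t+\eta J_-\delta/12.$$

By induction, $\gamma_t\le\bar\gamma$ throughout, and $\gamma_T\le\bar\gamma e^{-\eta J_-T/6}+\delta/2\le\delta$. □

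**Lemma A.8.** *Define $\Gamma(F)=\sum_{v\in S}\mathbb E[\psi(z)\,\partial_v^{k_\star}F(z,\mathbf 0)]$. For the transformer, $\Gamma(F)\ne0$ for almost every $(\mathbf M,\mathbf p)$.*

*Proof.* The derivative $\partial_v^{k_\star}F(z,\mathbf 0)$ is jointly real-analytic in $(z,\mathbf M,\mathbf p)$. Since $\psi$ is bounded and $z$ ranges over a compact interval, $\Gamma$ is real-analytic in $(\mathbf M,\mathbf p)$. It suffices to show that it is not identically zero.

The type coordinates of every node sum to 1. So for any $\beta_0,\beta_1$, we can choose $\mathbf M$ such that

$$\boldsymbol\xi_v^\top\mathbf M\boldsymbol\xi_{v'}=\beta_0\mathbb 1\{v'\text{ is the cue}\}+\beta_1z_{v'}+h_{v'}.\tag{16}$$

Let $\mathbf p$ select the last coordinate, and let $\operatorname{sig}$ be the logistic function. If $h_v=t$ and all other entries of $\mathbf h$ vanish, then

$$F=t\operatorname{sig}\big(t-\log(e^{\beta_0+\beta_1z}+n-2)\big).$$

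Thus $\Gamma=b\,\mathbb E[\psi(z)\Theta(\beta_0+\beta_1z)]$, where

$$\Theta(x)=k_\star\operatorname{sig}^{(k_\star-1)}\big(-\log(e^x+n-2)\big).$$

The function $\Theta$ is smooth, bounded and nonconstant. It is therefore not a polynomial, and none of its derivatives vanishes identically.

Suppose $\Gamma=0$ for all $\beta_0,\beta_1$. Differentiating $j$ times in $\beta_1$ at $\beta_1=0$ gives $\Theta^{(j)}(\beta_0)\,\mathbb E[\psi(z)z^j]=0$ for all $\beta_0$ and all $j\ge0$. All moments of $\psi$ on $[-1,1]$ then vanish, which contradicts Lemma A.3. □

### A.4. From Feature Learning to Transfer

**Lemma A.9.** *Consider a dataset of the form (5), with or without a cue, whose link is $K$-Lipschitz with $K\ge1$. Suppose $\mathbb P(|z+s|\le\zeta)\le\varepsilon/8$ for some $\zeta,\varepsilon\in(0,1)$. Put $\Lambda=\zeta^{-1}\log(8/\varepsilon)$, and assume*

$$\min_\pm\|\mathbf u\pm\mathbf w\|\le\frac{\varepsilon}{16K\Lambda},\qquad m\ge\frac{16(K+2)\Lambda}{\varepsilon}.$$

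*Then some head of norm $\operatorname{poly}(n,m)$ that ignores the attention branch has error at most $\varepsilon$. For any $B\ge1$ and $\tau\le1$, probing reaches expected error at most $\varepsilon$ with $T,R\le\operatorname{poly}(n,m)$, with or without that branch.*

*Proof.* Replacing $(\mathbf w,\sigma)$ by $(-\mathbf w,\sigma(-\,\cdot))$ if needed, assume that $\mathbf u$ is close to $\mathbf w$. Let $\tilde\sigma$ interpolate $\sigma$ linearly on the grid $\{j/m:|j|\le m^2\}$ and be constant on each side of $[-m,m]$. It is a constant plus a combination of the functions $\operatorname{ReLU}(t-j/m)$, with coefficients at most $2K$ in absolute value. Moreover,

$$\mathbb E|\tilde\sigma(g)-\sigma(g)|\le K/m+2\,\mathbb P(|g|>m)\le(K+2)/m.$$

The type coordinates of $\mathbf Z$ sum to 1, another coordinate equals $z/n$, and non-carriers contribute only constants to the ReLU coordinates. So there is a head $\mathbf a$ of norm $\operatorname{poly}(n,m)$, zero on the attention branch, with

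$$\mathbf a^\top\mathbf Z=z+\frac\lambda b\sum_{v\in S}\tilde\sigma(\mathbf u^\top\mathbf x_v).$$

It satisfies

$$\mathbb E|\mathbf a^\top\mathbf Z-(z+s)|\le K\|\mathbf u-\mathbf w\|+(K+2)/m\le\varepsilon/(8\Lambda).$$

The loss is 1-Lipschitz and $y(z+s)=|z+s|$, so

$$\mathcal L(\Lambda\mathbf a)\le\mathbb E\,\ell(\Lambda|z+s|)+\varepsilon/8\le\varepsilon/8+e^{-\Lambda\zeta}+\varepsilon/8=3\varepsilon/8.$$

Classification error is at most $\mathcal L/\log2$, which proves the first claim.

Each $\mathbf o_v$ is a convex combination of the $\boldsymbol\xi_{v'}$, so $\mathbb E\|\mathbf Z\|^2\le\operatorname{poly}(n,m)$. The probe therefore minimizes a convex function using unbiased gradients of second moment at most some $W^2\le\operatorname{poly}(n,m)$. Its iterates satisfy

$$\mathbb E\|\mathbf a_{t+1}-\Lambda\mathbf a\|^2\le\mathbb E\|\mathbf a_t-\Lambda\mathbf a\|^2-2\eta\big(\mathbb E\mathcal L(\mathbf a_t)-\mathcal L(\Lambda\mathbf a)\big)+\eta^2W^2.$$

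Sum over $t$ and use convexity. The expected loss of the averaged iterate exceeds $\mathcal L(\Lambda\mathbf a)$ by at most $\|\Lambda\mathbf a\|^2/(2\eta T)+\eta W^2/2$. With $\eta=\varepsilon/(8W^2)$ and polynomial $T$, this is at most $\varepsilon/8$. The expected error is then at most $\varepsilon/(2\log2)<\varepsilon$. □

*Proof of Theorem 4.1(a) and (c).* **Probing.** Both links are $(\omega+1)$-Lipschitz. On the source, $\mathbb P(|z+s|\le\zeta)\le\zeta$.

For the target, the cosine of a uniform phase falls in any interval of length $2r\le2$ with probability at most $\arccos(1-2r)/\pi\le\sqrt r$. Conditioning on all but one carrier and using Lemma A.4(3) gives $\mathbb P(|s|\le\zeta)\le2\sqrt{b'\zeta}$.

Lemma A.9 therefore applies to both datasets at accuracy $\varepsilon/2$, with polynomial $m$, whenever $\|\mathbf u-\mathbf w\|\le\delta$ for a suitable inverse polynomial $\delta$. Taking $\mathbf u=\mathbf w$ proves (a). For (c), it remains to reach this $\delta$ with probability at least $1-\varepsilon/2$.

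**Pretraining.** Take $\mathbf M$ as in (16) with $\beta_0=\beta_1=0$, and let $\mathbf p$ select the $z$ coordinate. Then

$$F=\frac zN,\qquad N=n-b+\sum_{v\in S}e^{h_v}\ge1.$$

With $\pi_v=e^{h_v}/N$, we have

$$\partial_vF=-\frac{z\pi_v}{N},\qquad\nabla^2_{\mathbf h}F=\frac zN\big(2\boldsymbol\pi\boldsymbol\pi^\top-\operatorname{diag}\boldsymbol\pi\big).$$

Hence $\|\nabla_{\mathbf h}^2F\|_F\le3$ and $\mathbb E\|\nabla_{\mathbf u}F\|^2\le b^2d$. Since $k_\star=1$, Lemma A.6 gives $|J'(\rho)-\Gamma_\alpha|\le5\alpha^2$.

By Lemma A.1, $\mathbb E[\psi(z)z]=\mathbb E[yzg_1]=-\frac12\mathbb E[s^2g_1]$. Therefore

$$\Gamma_\alpha=\frac{\alpha b}2\,\mathbb E[s^2g_1]\;\mathbb E\frac{e^{h_1}}{N^2}.$$

By Lemma A.4 and $b\le d^c$, for large $d$,

$$\mathbb E[s^2g_1]=\frac{\lambda^2}{b^2}\Big(\mathbb E[g\sigma(g)^2]+2(b-1)\,\mathbb E\sigma(g)\,\mathbb E[g\sigma(g)]\Big)\ge\frac{\lambda^2}{8b^2}.$$

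Two applications of Jensen's inequality give

$$\mathbb E\frac{e^{h_1}}{N^2}\ge e^{-2\mathbb E\log N}\ge(\mathbb EN)^{-2}\ge\frac{e^{-\alpha^2}}{n^2}\ge\frac1{3n^2}.$$

Thus $\Gamma_\alpha\ge\alpha\lambda^2/(48bn^2)$. Choose $\alpha=\lambda^2/(480bn^2)$, so that $\Gamma_\alpha\ge10\alpha^2$. Also $\Gamma_\alpha=\langle y_1,F_1\rangle\le1$, because $|F|\le1$. It follows that

$$5\alpha^2\le J'(\rho)\le2\qquad\text{for all }\rho\in[-1,1].$$

By (7), the initial angle is at most $2\pi/3$ with probability at least $1-2e^{-d/8}$. Apply Lemma A.7 with $J_-=5\alpha^2$ and $J_+=2$. The required $T$ is polynomial in $d$. For large enough $C$, the probability (15) is at most $\varepsilon/4$ whenever $\tau\le d^{-C}$ and $B\ge d^C$. The total failure probability is then at most $\varepsilon/2$. □

*Proof of Theorem 4.3(c) and (d).* Fix $(\mathbf M,\mathbf p)$ with $\Gamma(F)\ne0$, as provided by Lemma A.8. As $\alpha\to0$, dominated convergence gives $\alpha^{-k_\star}\Gamma_\alpha\to\Gamma(F)/(k_\star-1)!$, while $\sup|r|=O(\alpha^{k_\star+1})$. None of these quantities depends on $d$. So for all sufficiently small $\alpha$,

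$$J'(\rho)=\rho^{k_\star-1}\,\Gamma_\alpha\,q(\rho)\quad\text{with}\quad\tfrac12\le q\le\tfrac32,\qquad\operatorname{sign}\Gamma_\alpha=\operatorname{sign}\Gamma(F).$$

Let $\rho_0=\mathbf u_0^\top\mathbf w$ and $\varsigma=\operatorname{sign}\rho_0$. For large $d$, we have $|\rho_0|\ge0.1/\sqrt d$ with probability at least $0.9$. The random sign of the head flips $\Gamma(F)$, so conditionally on $\mathbf u_0$ we have $\varsigma^{k_\star}\Gamma_\alpha>0$ with probability $1/2$.

On these two events, apply Lemma A.7 to the direction $\varsigma\mathbf w$ and the function $\rho\mapsto J(\varsigma\rho)$, with $\cos\bar\gamma=0.1/\sqrt d$. We may take

$$J_+=\Theta(1),\qquad J_-=\Theta\big(d^{-(k_\star-1)/2}\big),\qquad T=\Theta\big(d^{(k_\star-1)/2}\log d\big).$$

Regularity gives $R^2=O(d)$. Let $\tau^2$ be a small constant times $d^{-(3k_\star-1)/2}/\log d$. For $B\ge d^{2k_\star}$ and large $d$, the probability (15) is then at most $0.05$. The success probability is at least $0.45-0.05=2/5$, and $Q=TR^2/\tau^2=O(d^{2k_\star}\log^2d)$. This proves (c).

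For (d), take the radius-0 network $f=\pm\mathrm{He}_k(\mathbf u^\top\mathbf x_1)$ with a random sign. By Lemma A.1 and (8),

$$J(\rho)=\pm\frac\lambda b\,\mathbb E[\sigma(g)\mathrm{He}_k(g)]\,\rho^k.$$

The same argument applies with $k$ in place of $k_\star$. □

*Proof of Proposition 5.1.* The proof of Theorem 4.3(c) needs only a loss of the form (13) with $\Gamma(F)\ne0$, and a random sign that flips $\Gamma(F)$. By Lemma A.3, there is a polynomial $\chi$ with $\mathbb E[\psi(z)\chi(z)]\ne0$.

(1) Let carrier 1 be closest to the cue. Since $2L\ge D$, some node lies within $L$ hops of both. Let that node output $F=\pm\chi(z)\tanh(h_1)^{k_\star}$, and let all other nodes output zero. Then $\Gamma(F)=\pm k_\star!\,\mathbb E[\psi\chi]\ne0$.

(2) Both $\chi(z)$ and $\sum_{v\in S}\tanh(h_v)^{k_\star}$ are pooled radius-0 features. Their product, with a random sign, has $\Gamma(F)=\pm b\,k_\star!\,\mathbb E[\psi\chi]\ne0$.

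(3) Write $\ell(yf)=\ell_{\mathrm{even}}(f)+y\,\ell_{\mathrm{odd}}(f)$, and take $f=\chi_0(z)\pm\tanh(h_1)^{k_\star}$ with $\chi_0$ bounded. The loss has the form (13) with $F=-2\ell_{\mathrm{odd}}(f)$, and

$$\Gamma(F)=\mp2\,k_\star!\;\mathbb E\big[\psi(z)\,\ell'_{\mathrm{odd}}(\chi_0(z))\big].$$

Since $\ell_{\mathrm{odd}}$ is not linear, there are $t_0,t_1$ with $\ell'_{\mathrm{odd}}(t_0)\ne\ell'_{\mathrm{odd}}(t_1)$. By Lemma A.3, there is an interval $I$ with $\mathbb E[\psi(z)\mathbb 1_I(z)]\ne0$. The choices $\chi_0\equiv t_0$ and $\chi_0=t_0+(t_1-t_0)\mathbb 1_I$ give different values of $\Gamma(F)$, so at least one of these values is nonzero. □
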